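# Variable clustering in the domain of attraction: the minimax separation and a conditional trade-off with computing time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent copies of a $d$-dimensional vector in the max-domain of attraction of an asymptotic independence block (AI-block) model, and we wish to recover the blocks exactly. Suppose that pairwise tail dependence at level $t$ lies within $\kappa t^\rho$ of its limit, where $\kappa\ge2$ and $0<\rho\le1$. We show that the minimax separation, measured by the extremal correlation, has order $(\ln d/n)^{\beta_*}$ with $\beta_*=\rho/(1+\rho)$. With a bias of this order, the existing guarantee for block maxima has exponent $\rho/(1+2\rho)$. For known $\kappa,\rho$ and every $0<\beta\le\beta_*$, a separation of order $(\ln d/n)^\beta$ can be handled in time $d^{1+\beta/\beta_*}n^{O(1)}$. Conversely, under the Orthogonal Vectors Hypothesis, every algorithm running in time $d^{2-\varepsilon}n^{O(1)}$ misses the minimax separation by a power of $n/\ln d$.

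## 1 Introduction

Regional studies of rainfall or temperature extremes often begin by grouping sites whose extremes occur together [2, 21]. The sites can far outnumber the observations. Two questions then arise: how weak can the dependence in a group be before the group becomes undetectable, and must every pair of sites be compared?

Boulin, Di Bernardino, Laloë and Toulemonde [4] gave these questions a precise target by adapting the model-based variable clustering of [7] to extremes. In their AI-block model, the clusters form the finest partition $\bar O$ of a max-stable vector into independent subvectors. The earlier version of [4], which is our starting point, treats i.i.d. max-stable data. It recovers $\bar O$ when every extremal correlation inside a cluster exceeds a multiple of $\sqrt{\ln d/n}$, at a cost cubic in $d$. It requires all pairs in a cluster to be asymptotically dependent (Assumption A there), and leaves the removal of that assumption open.

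Data are at best in the domain of attraction of such a model, and distinct clusters may then be dependent at every finite level. The current version of [4] addresses this with block maxima, and also allows serial dependence. With blocks of length $s$, its Theorem 2 requires the separation to exceed a bias term plus a multiple of $\sqrt{s\ln d/n}$. For a bias of order $s^{-\rho}$, the best choice of $s$ gives $(\ln d/n)^{\rho/(1+2\rho)}$. The same balance underlies uniform bounds for empirical tail dependence functions [6, 12], and the exponent is optimal for estimating those functions [11].

We show that clustering is easier than estimation, and we study the computing time it needs. Observations are independent throughout. Suppose that pairwise tail dependence converges at speed $t^\rho$, with $0<\rho\le1$, and put $\beta_*=\rho/(1+\rho)$. For a separation of order $(\ln d/n)^\beta$, Theorem 3 gives the following picture.

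- If $\beta>\beta_*$, uniform exact recovery is impossible.
- If $\beta\le\beta_*$, it is possible in time $d^{1+\beta/\beta_*}n^{O(1)}$, given the bound on the speed of convergence. Assumption A is not needed.
- Under the Orthogonal Vectors Hypothesis, the best exponent of $d$ in the running time tends to $2$ as $\beta\uparrow\beta_*$.

The statistical result holds for a general speed of convergence (Theorem 1). It is attained by a single-linkage tree that needs neither a block length nor knowledge of that speed. Cutting the tree requires either the speed or the number of clusters, and without any side information no estimator is consistent (Proposition 1). For a fixed separation and a known speed, recovery takes time $nd^{1+o(1)}$ as soon as $n/\ln d\to\infty$ (Corollary 2).

Several tools are borrowed. Our dissimilarity is an order statistic of the structure variable of Ledford and Tawn [16], in the rank form of [10]. The idea of fixing the number of joint exceedances appears in [15]. The fast algorithm uses min-wise hashing [5] and the search for approximate connected components of [13]. Hardness of finding two sets with a large intersection is due to [1, 8, 17, 19], and we use a device of [14].

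To our knowledge, the minimax separation in the domain of attraction is new, as is the transfer of this hardness to sampling from an AI-block model at that separation. Gaps between statistical and computational limits are usually derived from average-case assumptions, as in [3]. Here a worst-case assumption suffices.

We write $[\![d]\!]=\{1,\dots,d\}$, use bold letters for vectors and denote total variation distance by TV. Section 2 defines the model. Section 3 determines the minimax separation, Section 4 gives the fast algorithm, and Section 5 establishes the trade-off. The proofs are in the appendices.

## 2 AI-block models in the domain of attraction

### 2.1 Extreme value theory

Let $\mathbf Z=(Z_1,\dots,Z_d)$ have continuous marginal distribution functions $F_j$, and put $U_j=1-F_j(Z_j)$. We assume the domain of attraction condition for the copula: the limit

$$L(\mathbf x)=\lim_{t\downarrow0}t^{-1}\,\mathbb P\{U_j\le tx_j\text{ for some }j\}\tag{1}$$

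exists for all $\mathbf x\in[0,\infty)^d$. Then $L$ is the stable tail dependence function of a max-stable vector $\mathbf X$ [18]. For $a\ne b$, set

$$J_{ab}(t)=\mathbb P\{U_a\le t,\ U_b\le t\},\qquad \chi(a,b)=\lim_{t\downarrow0}J_{ab}(t)/t .$$

The target $\bar O$ is the finest partition of $[\![d]\!]$ into blocks carrying independent subvectors of $\mathbf X$. Subvectors are independent exactly when $\chi$ vanishes between them [4, 18]. Hence the blocks are the connected components of the graph $\{\chi>0\}$.

### 2.2 Envelopes and separation

Condition (1) alone does not make $\bar O$ learnable, even pointwise.

**Proposition 1.** *Let $d=2$, and let $\hat O_n$ be estimators based on $n$ i.i.d. observations. Suppose that $\mathbb P\{\hat O_n=\bar O\}\to1$ for every law satisfying (1) with $\chi(1,2)>0$. Then there is a law satisfying (1) with $\chi(1,2)=0$ for which $\liminf_n\mathbb P\{\hat O_n=\bar O\}=0$.*

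In particular, no data-driven threshold can be consistent over the whole domain of attraction. We therefore quantify the speed of convergence.

**Definition 1.** An *envelope* is a nondecreasing function $\psi:(0,1]\to(0,\infty)$ such that $\psi(0+)=0$, $\psi(1)\ge2$, and $\psi(t)/t$ is nonincreasing.

An envelope is continuous. For arguments in $(0,1]$ it satisfies

$$\psi(t)\ge2t,\qquad\psi(2t)\le2\psi(t),\qquad\psi(t)\ge\psi(\tau)\min(1,t/\tau).\tag{2}$$

**Definition 2.** For an envelope $\psi$ and $\eta\in(0,1]$, let $\mathcal P_d(\psi,\eta)$ be the set of laws satisfying (1) such that

$$|J_{ab}(t)/t-\chi(a,b)|\le\psi(t)\quad\text{for all }a\ne b\text{ and }t\in(0,1],\tag{3}$$

and such that every block of $\bar O$ is connected in the graph $\{\chi\ge\eta\}$.

The MECO condition of [4] bounds $\chi$ from below on all pairs in a block. Definition 2 does so only along a spanning tree.

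**Remark 1.** For a max-stable law, $J_{ab}(t)=2t-1+(1-t)^{2-\chi(a,b)}$. Hence $0\le J_{ab}(t)/t-\chi(a,b)\le t$, and (3) holds with $\psi(t)=2t$. Between clusters, the envelope $\kappa t^\rho$ allows $J_{ab}(t)$ to be as large as $\kappa t^{1+\rho}$. This corresponds to a Ledford–Tawn coefficient $1/(1+\rho)$.

### 2.3 Two-level laws

All our lower bounds use one construction. Let $\tau\in(0,1)$, let $H$ be a random subset of $[\![d]\!]$, and let $\Pi$ be a random partition of $H$ into *cells*. Given $(H,\Pi)$, take independent uniform variables $V$, $\xi_j$ for $j\notin H$, and $\xi_S$ for $S\in\Pi$. Put

$$U_j=\begin{cases}\xi_j,&j\notin H,\\ V,&j\in H,\ V>\tau,\\ \tau\xi_S,&j\in S\in\Pi,\ V\le\tau,\end{cases}\qquad Z_j=1-U_j .$$

The variables of $H$ move together until the level $\tau$ is reached. Beyond it, only variables in the same cell do. Write $\omega(a,b)=\mathbb P\{a,b\in H\}$.

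**Lemma 1.** *A two-level law has uniform margins and satisfies (1), with*

$$\chi(a,b)=\mathbb P\{a\text{ and }b\text{ lie in the same cell of }\Pi\}.$$

*It satisfies (3) if $\omega(a,b)-\chi(a,b)\le\psi(\tau)/2$ for all $a\ne b$. If $\Pi,\Pi'$ are random partitions of the same $H$, the corresponding vectors can be coupled to differ with probability at most $\tau\,\mathbb P\{\Pi\ne\Pi'\}$.*

## 3 The minimax separation

Let $\mathbf Z_1,\dots,\mathbf Z_n$ be independent copies of $\mathbf Z$. Let $T_j(k)\subset[\![n]\!]$ be the set of rows holding the $k$ largest values of variable $j$, and put

$$I_{ab}(k)=|T_a(k)\cap T_b(k)|.$$

Given a confidence parameter $\lambda\ge1$, set $m=\lceil12\lambda\rceil$ and define the dissimilarity

$$\Delta(a,b)=\min\{k:\ I_{ab}(k)\ge m\},\qquad\min\emptyset=\infty .$$

This is how far one must descend in the two rankings to find $m$ common events. Let $\hat O(k)$ be the partition into connected components of the graph $\{\Delta\le k\}$. These partitions are nested and form the single-linkage tree of $\Delta$, which can be computed in time $O(nd^2)$.

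For $\lambda\le n$, define $t_\lambda\in(0,1)$ and $\eta_\lambda$ by

$$n\,t_\lambda\,\psi(t_\lambda)=\lambda,\qquad\eta_\lambda=\psi(t_\lambda).\tag{4}$$

When $\lambda=\ln d$ we write $t_*$ and $\eta_*$. For $\psi(t)=\kappa t^\rho$,

$$\eta_*=\kappa^{1/(1+\rho)}\Big(\frac{\ln d}{n}\Big)^{\beta_*},\qquad\beta_*=\frac{\rho}{1+\rho}.\tag{5}$$

**Proposition 2.** *Let $\max(1,\ln d)\le\lambda\le n$, $64\eta_\lambda\le\eta\le1$ and $k=\lceil nt_\lambda\rceil$. Under (1) and (3), with probability at least $1-e^{-\lambda}$, all pairs $a\ne b$ satisfy*

$$\chi(a,b)=0\ \Rightarrow\ I_{ab}(k)<m,\qquad\chi(a,b)\ge\eta\ \Rightarrow\ I_{ab}(k)\ge\max(m,\eta k/5).$$

**Theorem 1.** *Let $\psi$ be an envelope and $\eta\in(0,1]$.*

1. *If $\max(1,\ln d)\le\lambda\le n$ and $\eta\ge64\eta_\lambda$, then every law in $\mathcal P_d(\psi,\eta)$ satisfies*
$$\mathbb P\{\hat O(\lceil nt_\lambda\rceil)=\bar O\}\ge1-e^{-\lambda}.$$
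2. *If $d\ge4$, $n\ge\ln d$ and $\eta\le\eta_*/8$, then every estimator $\hat O$ satisfies*
$$\inf_{\mathcal P_d(\psi,\eta)}\mathbb P\{\hat O=\bar O\}\le e^{-\sqrt d/14}.$$
*This holds even if the margins and the number of clusters are known and all clusters have size at most two.*

Thus, for large $d$, the minimax separation lies between $\eta_*/8$ and $64\eta_*$. The gain over estimation has a simple source. Between clusters, the number of joint exceedances has a small mean, and therefore a small variance. Error bounds that are uniform over all values of $\chi$ do not exploit this.

**Remark 2.** For $\rho=1$, the separation $\sqrt{\ln d/n}$ obtained in [4] for max-stable data remains valid on the whole class (3). The block maxima guarantee with bias $s^{-1}$ is $(\ln d/n)^{1/3}$.

The tree does not depend on $\psi$ or $\eta$, and it has at most one partition with a given number of blocks. If that number is known, a single procedure therefore attains the minimax order for all envelopes at once. It is also consistent without any envelope.

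**Corollary 1.** *Fix $d$ and a law satisfying (1). If $\lambda=\lambda_n\to\infty$ and $\lambda_n/n\to0$, then with probability tending to one, $\bar O$ is the unique partition with $|\bar O|$ blocks in the tree.*

Knowledge of the number of clusters plays a similar role in Ryabko's independence clustering of stationary time series [20].

## 4 Recovery in subquadratic time

Far in the tail, variables from different clusters share a vanishing fraction of their extreme events. A dependent pair keeps a fraction of order $\chi$. This contrast lets hashing locate dependent pairs without examining all pairs.

Take $\lambda=\ln d$, $k=\lceil nt_*\rceil$ and $m=\lceil12\ln d\rceil$, and set

$$p_1=\frac\eta{10},\qquad p_2=12\eta_*,\qquad\gamma=\frac{\ln(1/p_1)}{\ln(1/p_2)},\qquad r=\Big\lceil\frac{\ln d}{\ln(1/p_2)}\Big\rceil,\qquad\ell=\lceil3p_1^{-r}\ln d\rceil .$$

**Algorithm 1** (clustering by hashing extreme events)

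1. Compute the sets $T_j=T_j(k)$.
2. Build $\ell$ independent tables. For each table, draw $r$ independent uniform orderings of $[\![n]\!]$. The signature of $j$ lists the first element of $T_j$ in each ordering. Variables with equal signatures form a bucket.
3. While some variable is unassigned:
   - Open a new cluster with this variable, delete it from all buckets, and put it in a queue.
   - While the queue is nonempty, remove a variable $a$ from it. In each table, examine every $b$ still in the bucket with the signature of $a$. If $I_{ab}(k)\ge m$, add $b$ to the cluster and to the queue, and delete it from all buckets.
4. Return the clusters.

The algorithm uses $\psi$ and $\eta$, but not the number of clusters. We measure time on a randomized word RAM that can, at unit cost, compare two entries of a column or read a binary digit of an entry.

**Theorem 2.** *Let $d\ge4$, $n\ge\ln d$ and $64\eta_*\le\eta\le1$. For every law in $\mathcal P_d(\psi,\eta)$, Algorithm 1 returns $\bar O$ with probability at least $1-2/d$. On every data set, its expected running time is*

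$$O\big(nd+d^{\gamma}\eta^{-1}(\ln d)^2(dk+n)\big).\tag{6}$$

**Corollary 2.** *Fix $\psi$ and $\eta$, and let $d\to\infty$. If $n/\ln d\to\infty$, Algorithm 1 is uniformly consistent on $\mathcal P_d(\psi,\eta)$ and has expected time $nd^{1+o(1)}$. If $\psi(t)=\kappa t^\rho$ and $n\ge\exp(C\sqrt{\ln d})$ for a large enough $C=C(\kappa,\rho,\eta)$, its expected time is $O(nd)$.*

The last bound is the cost of reading the data. By Remark 1, both statements apply to max-stable AI-block models.

## 5 The computational price of the minimax rate

In this section $\psi(t)=\kappa t^\rho$, where $\kappa\ge2$ and $\rho\in(0,1]$ are fixed and known. Running times are worst-case.

**Definition 3.** An algorithm *has rate* $\beta>0$ if there is $C\ge1$ with the following property. Whenever $d\ge C$ and $\eta:=C(\ln d/n)^\beta\le1$, it returns $\bar O$ with probability at least $2/3$ for every law in $\mathcal P_d(\psi,\eta)$.

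The next assumption is standard in complexity theory. It follows from the randomized Strong Exponential Time Hypothesis [23].

**Assumption OV** (Orthogonal Vectors Hypothesis). For every $\varepsilon>0$ there is $c\ge1$ such that no randomized algorithm with error probability at most $1/3$ and time $O(N^{2-\varepsilon})$ solves the following problem. Given two lists of $N$ vectors in $\{0,1\}^{\lceil c\log_2N\rceil}$, decide whether some vector of the first list is orthogonal to some vector of the second.

**Theorem 3.** *Let $\beta_*=\rho/(1+\rho)$.*

1. *No algorithm has a rate $\beta>\beta_*$.*
2. *For every $\beta\in(0,\beta_*]$, some algorithm has rate $\beta$ and running time $O(d^{1+\beta/\beta_*}n^4)$.*
3. *Under Assumption OV, for every $\varepsilon>0$ there is $\beta<\beta_*$ such that no algorithm with rate $\beta$ has running time $O(d^{2-\varepsilon}n^A)$, for any $A$.*
4. *Under Assumption OV, let $\varepsilon,A>0$ and put $\eta=\eta_*(\ln d)^A$. No algorithm with running time $O(d^{2-\varepsilon}n^A)$ returns $\bar O$ with probability at least $2/3$ on $\mathcal P_d(\psi,\eta)$ for all large $d$ and all $n$ with $\eta\le1$. This holds even on the subclass where all clusters are singletons except for at most one pair.*

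Under Assumption OV, a rate $\beta$ is therefore attainable in time $d^{2-\varepsilon}n^{O(1)}$ for some $\varepsilon>0$ if and only if $\beta<\beta_*$. Part 4 shows that this equivalence persists under Assumption A of [4].

**Remark 3.** The lower bounds use laws that are not max-stable, so they make no claim about the smaller class of exactly max-stable laws. Part 3 uses clusters that violate Assumption A. Under that assumption we prove only the super-polylogarithmic loss of part 4. We do not claim that the exponent $1+\beta/\beta_*$ is optimal for $\beta<\beta_*$.

## References

[1] A. Abboud, A. Rubinstein, and R. Williams. Distributed PCP theorems for hardness of approximation in P. In *FOCS*, 2017.

[2] E. Bernard, P. Naveau, M. Vrac, and O. Mestre. Clustering of maxima: spatial dependencies among heavy rainfall in France. *Journal of Climate*, 26:7929–7937, 2013.

[3] Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. In *COLT*, 2013.

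[4] A. Boulin, E. Di Bernardino, T. Laloë, and G. Toulemonde. High-dimensional variable clustering based on maxima of a weakly dependent random process. arXiv:2302.00934, and its earlier version for i.i.d. max-stable data.

[5] A. Z. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 1997.

[6] A. Bücher, Y. Choi, K. Effertz, and S. Volgushev. Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585, 2026.

[7] F. Bunea, C. Giraud, X. Luo, M. Royer, and N. Verzelen. Model assisted variable clustering: minimax-optimal recovery and algorithms. *Annals of Statistics*, 48:111–137, 2020.

[8] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *Theory of Computing*, 16, 2020.

[9] D. L. Donoho. One-sided inference about functionals of a density. *Annals of Statistics*, 16:1390–1420, 1988.

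[10] G. Draisma, H. Drees, A. Ferreira, and L. de Haan. Bivariate tail estimation: dependence in asymptotic independence. *Bernoulli*, 10:251–280, 2004.

[11] H. Drees and X. Huang. Best attainable rates of convergence for estimators of the stable tail dependence function. *Journal of Multivariate Analysis*, 64, 1998.

[12] N. Goix, A. Sabourin, and S. Clémençon. Learning the dependence structure of rare events: a non-asymptotic study. In *COLT*, 2015.

[13] S. Har-Peled, P. Indyk, and R. Motwani. Approximate nearest neighbor: towards removing the curse of dimensionality. *Theory of Computing*, 8:321–350, 2012.

[14] Karthik C. S. and P. Manurangsi. On closest pair in Euclidean metric: monochromatic is as hard as bichromatic. *Combinatorica*, 40, 2020.

[15] M. Lalancette, S. Engelke, and S. Volgushev. Rank-based estimation under asymptotic dependence and independence, with applications to spatial extremes. *Annals of Statistics*, 49:2552–2576, 2021.

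[16] A. W. Ledford and J. A. Tawn. Statistics for near independence in multivariate extreme values. *Biometrika*, 83:169–187, 1996.

[17] R. Pagh, N. M. Stausholm, and M. Thorup. Hardness of bichromatic closest pair with Jaccard similarity. In *ESA*, 2019.

[18] S. I. Resnick. *Extreme Values, Regular Variation, and Point Processes*. Springer, 2008.

[19] A. Rubinstein. Hardness of approximate nearest neighbor search. In *STOC*, 2018.

[20] D. Ryabko. Independence clustering (without a matrix). In *Advances in Neural Information Processing Systems*, 30, 2017.

[21] K. Saunders, A. Stephenson, and D. Karoly. A regionalisation approach for rainfall based on extremal dependence. *Extremes*, 24:215–240, 2021.

[22] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.

[23] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348:357–365, 2005.

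## A Proofs of main results

### A.1 Statistical bounds

The upper bound follows from Proposition 2. For the lower bound, we arrange that many pairs have no observation at the level where their true dependence shows.

**Proof of Theorem 1.** *Part 1.* Let $k=\lceil nt_\lambda\rceil$. We have $\Delta(a,b)\le k$ exactly when $I_{ab}(k)\ge m$. On the event of Proposition 2, this graph has no edge between distinct blocks and contains the graph $\{\chi\ge\eta\}$. Its components are therefore the blocks of $\bar O$.

*Part 2.* Take $\tau=t_*$. In dimension two, let $H=\{1,2\}$ with probability $\eta$ and $H=\emptyset$ otherwise. When $H\ne\emptyset$, give it one cell to define the law $P$, and two cells to define the law $Q$. By Lemma 1 both satisfy (3), with $\chi=\eta$ under $P$ and $\chi=0$ under $Q$. They can be coupled to agree with probability at least $1-\eta\tau$, and

$$\eta\tau\le\frac{\eta_*t_*}8=\frac{\ln d}{8n}\le\frac18 .$$

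Form $g=\lfloor d/4\rfloor\ge d/7$ independent groups of four variables, and make the remaining variables independent and uniform. Give each group the law $P\otimes Q$ or $Q\otimes P$, according to independent fair bits. Every resulting law lies in $\mathcal P_d(\psi,\eta)$ and has $d-g$ blocks, each of size at most two. The partition $\bar O$ determines the bits.

Let $v$ be the total variation distance between the two possible samples from one group. The coupling gives

$$1-v\ge(1-\eta\tau)^{2n}\ge e^{-4n\eta\tau}\ge d^{-1/2}.$$

The posterior law of the bits is a product. Hence the best probability of guessing them all is

$$\Big(\frac{1+v}2\Big)^g\le\exp\Big(-\frac g{2\sqrt d}\Big)\le e^{-\sqrt d/14}.\qquad\square$$

**Proof of Corollary 1.** Let $e(s)=\max_{a\ne b}|J_{ab}(s)/s-\chi(a,b)|$. This function is at most $1$ and tends to $0$ as $s\downarrow0$. Hence

$$\psi(t)=2t+\sup_{0<s\le1}e(s)\min(1,t/s)$$

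is an envelope, and (3) holds. The law belongs to $\mathcal P_d(\psi,\eta)$, where $\eta$ is the smallest positive extremal correlation, or $1$ if there is none. Since $\lambda_n/n\to0$, we have $\eta_{\lambda_n}\to0$. Part 1 of Theorem 1 applies for all large $n$. $\square$

### A.2 Analysis of the algorithm

**Proof of Theorem 2.** Condition on the data, breaking any ties arbitrarily. Under a uniform ordering, $T_a$ and $T_b$ have the same first element exactly when the first element of their union lies in their intersection. This has probability

$$\pi_{ab}=\frac{I_{ab}(k)}{2k-I_{ab}(k)}.$$

So $a$ and $b$ share a bucket in a given table with probability $\pi_{ab}^r$.

*Correctness.* Work on the event of Proposition 2, which has probability at least $1-1/d$. A variable joins a cluster only through a pair with $I_{ab}(k)\ge m$, so each returned cluster lies in one block.

If $\chi(a,b)\ge\eta$, then $\pi_{ab}\ge\eta/10=p_1$. The pair shares no bucket with probability at most $\exp(-\ell p_1^r)\le d^{-3}$. Outside an event of probability at most $1/d$, every such pair therefore shares a bucket.

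The two variables of such a pair end in the same cluster. Otherwise, suppose that the cluster of $a$ is completed first. When $a$ left the queue, $b$ was still in their common bucket and would have been added. Since each block is connected by these pairs, the output is $\bar O$.

*Running time.* Linear-time selection yields the sets $T_j$, as increasing lists, in time $O(nd)$. Drawing the orderings, computing the signatures and radix-sorting them costs $O(r(dk+n))$ per table. Store the buckets as doubly linked lists, so that all deletions cost $O(d\ell)$ in total.

Each evaluation of $I_{ab}(k)$ costs $O(k)$, and at most $d$ evaluations succeed. If one fails, then $I_{ab}(k)<12\ln d$, and

$$\pi_{ab}\le\frac{I_{ab}(k)}k\le\frac{12\ln d}{nt_*}=p_2 .$$

Each pair is examined at most once per table. The expected number of failed evaluations is thus at most $\ell d^2p_2^r\le\ell d$.

The expected time is $O(nd+\ell r(dk+n))$. Since $p_2\le12/64$, we have $r=O(\ln d)$. Also $p_1^{-r}\le d^\gamma/p_1$. This proves (6). $\square$

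**Proof of Corollary 2.** If $n/\ln d\to\infty$, then $\eta_*\to0$ and $\gamma\to0$. As $k\le n$, Theorem 2 gives the first claim.

In the second case, (5) gives $\gamma\le C'/\ln n$ for large $d$, with $C'=C'(\kappa,\rho,\eta)$. Since $\ln d\le(\ln n/C)^2$, we get $d^\gamma\le n^{C'/C^2}\le n^{1/4}$ when $C^2\ge4C'$. By (2) and (4), $k=O(\sqrt{n\ln d})$. Hence $d^{1+\gamma}k(\ln d)^2=O(nd)$. Finally, $d^\gamma n(\ln d)^2=O(nd)$ because $\gamma\to0$. $\square$

### A.3 The trade-off

We use Rubinstein's Merlin–Arthur protocol for set disjointness [19, Theorem 3.1], with its trade-off parameter set to a large constant.

**Protocol [19].** *For every $\delta>0$ there is an integer $B\ge1$ such that the following holds for all large $p$. There are maps*

$$\mathrm{msg}(v,z)\in\{0,1\}^B,\qquad\mathrm{acc}(u,\mu,z,y)\in\{0,1\},$$

*computable in time polynomial in $p$. Here $u,v\in\{0,1\}^p$, the certificate $\mu$ has $\lfloor\delta p\rfloor$ bits, $y\in\{0,1\}^B$, and $z$ is a uniform string of $O(\log p)$ bits. Put $\alpha(u,v,\mu)=\mathbb P_z\{\mathrm{acc}(u,\mu,z,\mathrm{msg}(v,z))=1\}$. If $u$ and $v$ are orthogonal, then $\alpha(u,v,\mu)=1$ for some $\mu$. Otherwise $\alpha(u,v,\mu)\le1/2$ for every $\mu$.*

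From two lists of vectors we build a two-level law that is easy to sample. If there is no orthogonal pair, this law belongs to the model. If there is exactly one, the right certificate yields a sample that is almost indistinguishable from a sample of a model with a different partition.

**Proof of Theorem 3.** *Part 1.* Take $n=d$. If $\beta>\beta_*$, then $C(\ln d/n)^\beta\le\eta_*/8$ for large $d$, and part 2 of Theorem 1 applies.

*Part 2.* Put $C=120\kappa$, $x=\ln d/n$ and $\eta=Cx^\beta\le1$. Then $x<1$, and (5) gives $\eta\ge64\eta_*$. Moreover,

$$p_1=12\kappa x^\beta\ge(12\eta_*)^{\beta/\beta_*}=p_2^{\beta/\beta_*},$$

so $\gamma\le\beta/\beta_*$. Each of $k$, $\ln d$ and $1/\eta$ is at most $n$, so (6) is $O(d^{1+\beta/\beta_*}n^4)$. Stop Algorithm 1 after ten times this bound on its expected time. By Markov's inequality, the total failure probability is at most $1/10+2/d<1/3$.

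*Parts 3 and 4.* We may assume $\varepsilon<1$. Let $c$ be given by Assumption OV for $\varepsilon/4$, and let $B$ be given by the protocol for $\delta=\varepsilon/(4c)$. Consider a left list and a right list of $N$ vectors in dimension $p=\lceil c\log_2N\rceil$, with $N$ large. There are at most $2N^{\varepsilon/4}$ certificates. We use one variable for each list entry, so $d=2N$.

Supposing that a fast clustering algorithm exists, we shall decide this instance in time $O(N^{2-\varepsilon/4})$.

**Step 1: isolating one pair.** We subsample in the manner of [22]. Choose $i,i'$ independently and uniformly in $\{1,\dots,\lceil\log_2N\rceil+1\}$. Keep each left vector with probability $2^{-i}$ and each right vector with probability $2^{-i'}$, independently.

For a set of size $s\in[1,N]$, one choice of $i$ gives $s2^{-i}\in(1/4,1/2]$. Exactly one element of the set is then kept with probability at least $s2^{-i}(1-s2^{-i})\ge1/8$. Apply this first to the left vectors having an orthogonal partner, and then to the partners of the one that is kept. If an orthogonal pair exists, exactly one such pair is kept with probability at least $(8\log_2N+16)^{-2}$.

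**Step 2: a random set.** Fix the kept vectors and a certificate $\mu$. Draw $z$ and an independent uniform $y\in\{0,1\}^B$. Let $G$ consist of the kept left vectors $u$ with $\mathrm{acc}(u,\mu,z,y)=1$ and the kept right vectors $v$ with $\mathrm{msg}(v,z)=y$. For kept $u$ and $v$ on opposite sides,

$$\mathbb P\{u,v\in G\}=2^{-B}\alpha(u,v,\mu).\tag{7}$$

In each part we will choose $\eta$ and an integer $r$, unrelated to the $r$ of Section 4. We then let $\tau$ be the smallest integer power of $2$ that is at least $(\eta2^{-r})^{1/\rho}$. For large $N$ we will have $\tau<1$, and

$$\eta2^{-r}\le\tau^\rho\le\psi(\tau)/2,\qquad\tau\le2(\eta2^{-r})^{1/\rho}.\tag{8}$$

**Step 3: the laws for part 3.** Define $\beta<\beta_*$ by

$$\frac1\beta=1+\frac1\rho+\frac1{2B\rho}.$$

Suppose that the algorithm has rate $\beta$, with constant $C$. Set

$$r=\lceil4\log_2\ln d\rceil,\qquad\eta=\tfrac13\,2^{-rB},\qquad n=\lceil(C/\eta)^{1/\beta}\ln d\rceil .$$

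Then $n=(\ln d)^{O(1)}$ and $C(\ln d/n)^\beta\le\eta$, so the algorithm succeeds on $\mathcal P_d(\psi,\eta)$. By (8),

$$n\eta\tau=O\big(\ln d\cdot\eta^{-1/(2B\rho)}2^{-r/\rho}\big)=O\big(\ln d\cdot2^{-r/(2\rho)}\big)=o(1).$$

With probability $1/3$ each, let $H$ be the whole left list, the whole right list, or the intersection of $r$ independent copies of $G$. Let $\Pi$ split $H$ into its left and right parts. Call the resulting two-level law $Q$.

Pairs on the same side have $\chi=\omega\ge1/3\ge\eta$. Pairs on opposite sides have $\chi=0$. By (7), they also have $\omega\le\eta2^{-r}$, unless they are kept and orthogonal.

If there is no orthogonal pair, Lemma 1 and (8) show that $Q\in\mathcal P_d(\psi,\eta)$. Its partition $O_0$ consists of the two lists.

Now suppose that $(u_*,v_*)$ is the only kept orthogonal pair and that $\alpha(u_*,v_*,\mu)=1$. Call such a choice of kept vectors and certificate *good*. Then $\omega(u_*,v_*)=\eta$. Define $\Pi'=\{H\}$ when $u_*,v_*\in H$, and $\Pi'=\Pi$ otherwise. Let $P$ be the two-level law of $(H,\Pi')$.

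Under $P$, the difference $\omega-\chi$ vanishes for $(u_*,v_*)$ and for pairs on the same side. It is at most $\eta2^{-r}$ for all other pairs. The edge $(u_*,v_*)$ has $\chi=\eta$ and joins the two lists. Hence $P\in\mathcal P_d(\psi,\eta)$, and its partition has a single block. Lemma 1 gives

$$\mathrm{TV}(P^{\otimes n},Q^{\otimes n})\le n\eta\tau=o(1).\tag{9}$$

**Step 4: the laws for part 4.** Here pairs on the same side must also have small $\omega$. We use Reed–Solomon codes, following [14].

Let $E=2^{B+4}/\varepsilon$, and choose a prime $q\in[(\ln N)^E,2(\ln N)^E]$. Put $h=\lceil\ln N/\ln q\rceil$ and $h'=2^{B+1}h$. For large $N$,

$$h'\le\ln N\le q,\qquad h'\ln h'\le(\varepsilon/4)\ln N .$$

Since $q^h\ge N$, we can assign distinct polynomials $f_u\in\mathbb F_q[x]$ of degree less than $h$ to the left vectors. Do the same for the right vectors. Choose a uniform monic polynomial $g$ of degree $h'$, and fix it.

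Draw $(x,x')$ uniformly in $\mathbb F_q^2$, independently of $G$. Let $G'$ consist of the left $u\in G$ with $f_u(x)=x'$ and the right $v\in G$ with $f_v(x)+g(x)=x'$. Counting roots and using (7) gives two bounds:

- Two vectors on the same side lie in $G'$ with probability at most $h/q^2$.
- Two vectors on opposite sides lie in $G'$ with probability at most $2^{-B-1}h'/q^2=h/q^2$, unless they are kept and orthogonal.

Call the choice of kept vectors, certificate and $g$ *good* if it is good in the sense of Step 3 and $f_{v_*}+g-f_{u_*}$ has $h'$ distinct roots in $\mathbb F_q$. This polynomial is uniform among monic polynomials of degree $h'$. The extra condition therefore has probability

$$\binom q{h'}q^{-h'}\ge(h')^{-h'}\ge N^{-\varepsilon/4}.$$

For a good choice, $\mathbb P\{u_*,v_*\in G'\}=2^{-B}h'/q^2=2h/q^2$.

Set $r=\lceil(\ln\ln N)^2\rceil$ and $\eta=(2h/q^2)^r$. Let $n$ be the least integer with $\eta_*(\ln d)^A\le\eta$. Since $1/\beta_*=1+1/\rho$, (5) and (8) give

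$$n=O\big((\ln d)^{1+A/\beta_*}\eta^{-1-1/\rho}\big)=N^{o(1)},\qquad n\eta\tau=O\big((\ln d)^{1+A/\beta_*}2^{-r/\rho}\big)=o(1).$$

Let $H$ be the intersection of $r$ independent copies of $G'$, all using the same $g$. Let $\Pi$ be its partition into singletons, and let $Q$ be the two-level law.

If there is no orthogonal pair, all values of $\omega$ are at most $\eta2^{-r}$. Then $Q\in\mathcal P_d(\psi,\eta)$, and its partition $O_0$ consists of singletons.

For a good choice, obtain $\Pi'$ by merging $\{u_*\}$ and $\{v_*\}$ whenever both lie in $H$. The resulting law $P$ has $\chi(u_*,v_*)=\omega(u_*,v_*)=\eta$. All other pairs have $\chi=0$ and $\omega\le\eta2^{-r}$. So $P\in\mathcal P_d(\psi,\eta)$, its only nonsingleton block is $\{u_*,v_*\}$, and (9) holds.

**Step 5: deciding the instance.** Make $\lceil N^{\varepsilon/4}(\ln N)^3\rceil$ independent choices of the kept vectors, and of $g$ in part 4. Combine each with every certificate. This gives $N^{\varepsilon/2+o(1)}$ settings. If an orthogonal pair exists, at least one setting is good with probability $1-o(1)$.

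For each setting, run the clustering algorithm on $n$ draws from $Q$. Sampling from $Q$ does not require knowing $(u_*,v_*)$. The $n$ sets $H$ take time $N^{1+o(1)}$ to generate. Since $\tau$ is a power of $2$, the digits of the entries can be generated on demand and stored, with overhead $N^{o(1)}$. Entries of a column are independent and uniform, so with probability $1-o(1)$ their first $O(\log(nd))$ digits decide all comparisons. We abort the run otherwise.

Call a run positive if it returns a partition other than $O_0$. If there is no orthogonal pair, a run is positive with probability at most $1/3$ in every setting. In a good setting, (9) shows that it is positive with probability at least $2/3-o(1)$.

Take a majority over $O(\ln N)$ independent runs in each setting, so that the error in either of these two cases is at most $N^{-2}$. Answer "yes" if some majority is positive. This answer is correct with probability $1-o(1)$. The total time is

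$$N^{\varepsilon/2+o(1)}\big(N+N^{2-\varepsilon}n^A\big)=O(N^{2-\varepsilon/4}),$$

which contradicts the choice of $c$. $\square$

## B Proofs of auxiliary results

### B.1 Two-level laws

**Proof of Lemma 1.** Condition on $(H,\Pi)$. Each $U_j$ is uniform, and the joint probability $\mathbb P\{U_a\le t,U_b\le t\}$ equals

- $t$, if $a$ and $b$ are in the same cell;
- $t\min(1,t/\tau)$, if they are in different cells;
- $t^2$, if at least one is outside $H$.

Variables in one cell are equal, and all other pairs have joint probability $O(t^2)$. The Bonferroni inequalities give the conditional limit in (1), namely $\sum_{j\notin H}x_j+\sum_{S\in\Pi}\max_{j\in S}x_j$. Averaging over the finitely many values of $(H,\Pi)$ proves (1) and the formula for $\chi$. It also gives

$$J_{ab}(t)/t-\chi(a,b)=\{\omega(a,b)-\chi(a,b)\}\min(1,t/\tau)+\{1-\omega(a,b)\}\,t .$$

Under the stated condition, each term lies in $[0,\psi(t)/2]$ by (2).

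For the coupling, use the same $H$ and the same uniform variables. The two vectors agree unless $V\le\tau$ and $\Pi\ne\Pi'$, and these events are independent. $\square$

### B.2 Failure of pointwise consistency

The proof is a diagonal argument. It rests on the kind of discontinuity in total variation studied in [9].

**Proof of Proposition 1.** Let $Q_\tau$ be the two-level law with $H=\{1,2\}$, two cells and level $\tau$. Let $Q_0$ be the law of $(V,V)$ with $V$ uniform. Lemma 1 gives $\mathrm{TV}(Q_\tau,Q_0)\le\tau$.

Start with $\tau_1=1/2$. Given $\tau_1>\dots>\tau_i$, set

$$P_i=\sum_{j=1}^i2^{-j}Q_{\tau_j}+2^{-i}Q_0 .$$

This law has uniform margins and satisfies (1), with $\chi=2^{-i}>0$. Choose $n_i\ge i$ such that, under $P_i$, the estimator $\hat O_{n_i}$ returns one block with probability at least $1-2^{-i}$. Then choose a positive $\tau_{i+1}<\min(\tau_i,2^{-i}/n_i)$.

Under $P_\infty=\sum_{j\ge1}2^{-j}Q_{\tau_j}$,

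$$J_{12}(t)/t=\sum_{j\ge1}2^{-j}\min(1,t/\tau_j)\longrightarrow0 .$$

So (1) holds with $L(\mathbf x)=x_1+x_2$, and $\bar O$ has two blocks. However,

$$\mathrm{TV}(P_\infty^{\otimes n_i},P_i^{\otimes n_i})\le n_i\tau_{i+1}\le2^{-i}.$$

Under $P_\infty$, the estimator $\hat O_{n_i}$ therefore returns one block with probability at least $1-2^{1-i}$. $\square$

### B.3 Counts of joint extremes

We use three Chernoff bounds for a binomial variable $Y$ with mean $\nu$:

$$\mathbb P\{Y\ge2\nu\}\le e^{-\nu/3},\qquad\mathbb P\{Y\le\nu/2\}\le e^{-\nu/8},\qquad\mathbb P\{Y\ge3\nu'\}\le e^{-\nu'}\ \text{ for }\nu'\ge\nu .$$

**Proof of Proposition 2.** Write $t=t_\lambda$ and $U_{ij}=1-F_j(Z_{ij})$. Since $\eta_\lambda\le1/64$, we have $2t\le1/64$ and $nt=\lambda/\eta_\lambda\ge64\lambda$. In particular, $k\le65nt/64$.

For each $j$, the number of rows with $U_{ij}\le t/2$ is less than $nt$, except with probability at most $e^{-nt/6}$. The number with $U_{ij}\le2t$ exceeds $nt$, except with probability at most $e^{-nt/4}$. Thus, outside an event of probability at most $2de^{-nt/6}\le2e^{-9\lambda}$,

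$$\{i:U_{ij}\le t/2\}\subset T_j(k)\subset\{i:U_{ij}\le2t\}\quad\text{for all }j.\tag{10}$$

Let $Y_{ab}(s)$ count the rows with $U_{ia}\le s$ and $U_{ib}\le s$. It is binomial with mean $nJ_{ab}(s)$. On the event (10),

$$Y_{ab}(t/2)\le I_{ab}(k)\le Y_{ab}(2t).$$

If $\chi(a,b)=0$, then (2), (3) and (4) give $nJ_{ab}(2t)\le2nt\,\psi(2t)\le4\lambda$. So $Y_{ab}(2t)<12\lambda\le m$, except with probability at most $e^{-4\lambda}$.

If $\chi(a,b)\ge\eta$, then

$$nJ_{ab}(t/2)\ge\frac{nt}2(\eta-\eta_\lambda)\ge\frac{63}{128}\,nt\eta\ge31\lambda .$$

Except with probability at most $e^{-3\lambda}$, it follows that

$$Y_{ab}(t/2)\ge\frac{63}{256}\,nt\eta\ge\max(15\lambda,\ \eta k/5)\ge\max(m,\ \eta k/5).$$

There are at most $e^{2\lambda}/2$ pairs. The total failure probability is at most $2e^{-9\lambda}+e^{-\lambda}/2\le e^{-\lambda}$. $\square$
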